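# Sharp Thresholds for DAG Recovery from Point Processes: Under Weak Coupling, Acyclicity Saves at Most a Factor of Four

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Gao and Jia (2024) asked how much acyclicity helps in learning the interaction network of a log-linear point process. We answer this question for exact recovery of weakly coupled networks, in which the $d$ nodes have asymptotically equal baseline rates and all weights are $o(1/d)$. Let the minimum edge strength be $\beta=o(1/(d\sqrt{\log d}))$, and put $D=d(d-1)/2$. The minimax observation time for directed acyclic graphs (DAGs) with $s$ edges is asymptotic to

$$\frac{2\{\sqrt{\log(1+s)}+\sqrt{\log(1+D-s)}\}^2}{J\beta^2},$$

where $J$ is an explicit Fisher information. Without acyclicity, $D-s$ becomes $2D-s$. In this regime, acyclicity therefore saves a factor of four for complete DAGs, never more, and nothing to first order when a fixed fraction of node pairs is non-adjacent.

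Our upper bounds, stated for standardized weights, do not need weak coupling. They hold under boundedness, eigenvalue and dimension conditions weaker than those of Zhang, Gao and Jia. Under these conditions, one estimator based on convex fits attains all the thresholds without knowing whether the graph is acyclic. The DAG-constrained maximum likelihood estimator attains the threshold for complete DAGs.

**Keywords:** acyclicity; exact recovery; minimax lower bound; multivariate counting process; Structural Hamming Distance.

## 1 Introduction

In a multi-dimensional point process, events at one node raise or lower the event rates at other nodes. These effects form a directed graph, which is often assumed to be acyclic. Imposing that assumption turns a convex likelihood problem into a non-convex one, so it is useful to know how much data it can save.

Zhang, Gao and Jia (2024), henceforth ZGJ, studied this question for a log-linear model with $d$ nodes observed for time $T$. They assume that $d^4/T\to0$ and that all edge weights are much larger than $d/\sqrt T$. For a DAG with $s$ edges, they show that the constraint lowers the Structural Hamming Distance (SHD) of the unpenalized maximum likelihood estimator (MLE) from $2D-s$ to at most $D-s$. With a suitable penalty, their constrained and unconstrained estimators have identical guarantees, although the constrained one does better in simulations. They give no lower bound over all estimators.

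Other work determines orders of magnitude. Linkerhägner et al. (2026) show that time of order $\log d$ is necessary and sufficient for linear Hawkes networks with bounded in-degree and small fixed coupling. Mossel and Sridhar (2026) obtain polylogarithmic time for non-stationary networks of bounded degree. Optimal orders are known for equal-variance Gaussian DAGs (Gao et al., 2022) and linear dynamical DAGs (Veedu et al., 2024). Deng et al. (2026) give finite-sample guarantees for acyclicity-constrained generalized linear models. Such results cannot measure a gain that lies in the leading constant.

Sharp constants are known for variable selection in the Gaussian sequence model. Selecting $s$ of $p$ coordinates requires signal about $\sqrt{2\log s}+\sqrt{2\log(p-s)}$ (Genovese et al., 2012; Butucea et al., 2018), and our thresholds inherit this form. We also use the practice of ranking by number of wins (Coppersmith et al., 2010; Shah and Wainwright, 2018; Kunisky et al., 2024), and the fact that adjacent pairs govern exact ranking (Chen et al., 2022). Here the order, the missing edges and any feedback edges must be recovered together from one dependent trajectory.

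Our contributions are as follows.

- **Lower bounds.** Using weakly coupled networks, we prove sharp lower bounds for DAGs, for unrestricted graphs, and for complete DAGs with added feedback edges (Theorem 3).
- **A matching adaptive estimator.** Under conditions R1–R4 below, one estimator attains all three bounds (Theorem 1). The signal it needs depends only on the number of edges and the distance to the nearest complete DAG.
- **A sharp form of ZGJ's recovery theorem.** Under R1–R4, their unpenalized constrained MLE recovers a complete DAG once each weight exceeds $(2+\epsilon)\sqrt{\log d}$ standard errors (Theorem 2). Their condition requires much more than $d$ standard errors. The constant 2 cannot be lowered.
- **The value of acyclicity.** In the weakly coupled regime of the abstract, if $1+D-s=d^{\gamma+o(1)}$, acyclicity divides the minimax observation time by $8/(\sqrt2+\sqrt\gamma)^2$ (Corollary 1).

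Section 2 sets up the problem and Section 3 defines the estimator. Section 4 states the results, and Section 5 discusses their limits. Notations and proofs are in Appendices A and B.

## 2 Model and recovery problem

### 2.1 The point process

We use the model of ZGJ. Counting processes $N_1,\dots,N_d$ start with an empty history and are observed on $[0,T]$. Node $j$ has predictable intensity $\lambda_j(t-)$, where

$$\lambda_j(t)=\exp\Big\{w_{0j}+\sum_{i=1}^d w_{ij}x_i(t)\Big\},\qquad x_i(t)=g\big(N_i((t-\phi,t])/\phi\big).\tag{1}$$

The function $g$ and the width $\phi$ are fixed and known. The matrix $W=(w_{ij})_{i,j\ge1}$ has zero diagonal and edge set $\mathcal E=\{(i,j):w_{ij}\ne0\}$. *Exact recovery* means that the sign, in $\{-1,0,1\}$, of every off-diagonal entry is estimated correctly. This is the event $\mathrm{SHD}=0$ of ZGJ.

Write $\tilde x=(1,x_1,\dots,x_d)^\top$ and $\tilde w_j=(w_{0j},\dots,w_{dj})^\top$. The normalized negative log-likelihood is a sum over columns of the convex functions

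$$\mathcal L_j(u)=\frac1T\int_0^T\big\{e^{u\cdot\tilde x(t)}\,dt-u\cdot\tilde x(t-)\,dN_j(t)\big\}.$$

### 2.2 Signal strength and distance to a complete DAG

The information matrices, standard errors and standardized weights are

$$H_j=\frac1T\,\mathrm E\int_0^T\tilde x\tilde x^\top\lambda_j\,dt,\qquad \sigma_{ij}^2=\frac{[H_j^{-1}]_{ii}}T,\qquad \theta_{ij}=\frac{w_{ij}}{\sigma_{ij}}.$$

Let $\theta_{\min}=\min_{(i,j)\in\mathcal E}|\theta_{ij}|$.

A *complete DAG* consists of all $D$ forward pairs of some ordering of the nodes. Define

$$k(\mathcal E)=\min\{|\mathcal E\,\triangle\,K|:K\text{ is a complete DAG}\}.$$

A DAG with $s$ edges has $k(\mathcal E)=D-s$. Throughout, we write

$$\ell=\sqrt{\log d},\qquad \mu(s,k)=\sqrt{2\log(1+s)}+\sqrt{2\log(1+k)}.$$

## 3 Order-adaptive structure learning

Near a complete DAG, most non-edges point backward and can be identified from a rough ordering. Few non-edges remain among the other pairs, so those pairs can be tested at a lower threshold. The following procedure does this. Its only tuning parameter is a slack $\epsilon\in(0,1)$. Put $b=\lceil\log d\rceil$.

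**Algorithm 1.**

1. Minimize each $\mathcal L_j$ over $\mathbb R^{d+1}$. Form $Z_{ij}=\hat w_{ij}/\hat\sigma_{ij}$, where $\hat\sigma_{ij}$ uses the Hessian at the minimizer in place of $H_j$. If these are undefined, return the empty graph.
2. Say that $i$ *beats* $j$ if $|Z_{ij}|>|Z_{ji}|$, breaking ties by label. Let $\mathrm{sc}(i)$ be the number of nodes that $i$ beats.
3. Call $(i,j)$ *favored* if $\mathrm{sc}(i)-\mathrm{sc}(j)>b$, or if $|\mathrm{sc}(i)-\mathrm{sc}(j)|\le b$ and $i$ beats $j$. Among pairs with $i\neq j$, define
$$\hat{\mathcal E}(t)=\{(i,j):|Z_{ij}|>(2+\epsilon)\ell\}\cup\{(i,j)\text{ favored}:|Z_{ij}|>t\}.$$
4. Order the nodes by decreasing out-degree in $\hat{\mathcal E}(\epsilon\ell)$. Let $\hat K$ be the complete DAG of this ordering, and put $\hat k=|\hat{\mathcal E}(\epsilon\ell)\,\triangle\,\hat K|$.
5. Return $\hat{\mathcal E}(\hat t)$, where $\hat t=\sqrt{2\log(1+\hat k)}+\epsilon\ell$. Give each edge the sign of $Z_{ij}$.

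Steps 2–5 take $O(d^2)$ operations.

## 4 Statistical limits of structure learning

All limits are taken as $d\to\infty$, with $T$ and the network depending on $d$. The constants $c_0,c_1,c_2>0$ are fixed.

**R1.** The function $g$ is nondecreasing, $g(0)=0<g(1/\phi)$, and $g\le c_0$.

**R2.** For all $j$, $\|\tilde w_j\|_1\le c_1$.

**R3.** For all $j$ and $u\in\mathbb R^{d+1}$, $u^\top H_ju\ge c_2\sum_{i=1}^du_i^2$.

**R4.** Put $\Lambda=e^{c_1\max(1,c_0)}$ and $A=\Lambda c_0\phi\,(|w_{ij}|)_{i,j\ge1}$. For some integer $\tau=\tau_d\ge1$,
$$\mathbf 1^\top A^\tau\mathbf 1\le d^{-3}\qquad\text{and}\qquad \tau d^2\log d/T\to0.$$

Conditions R1 and R2 give $\Lambda^{-1}\le\lambda_j\le\Lambda$. Condition R3 is an eigenvalue bound that leaves the intercept out of the norm. Condition R4 bounds the memory of the process and allows cycles.

Fix a baseline $w_0$, put $\lambda_0=e^{w_0}$, and let $M$ be Poisson with mean $\lambda_0\phi$. Define

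$$m_0=\mathrm E\,g(M/\phi),\qquad v_0=\operatorname{var}g(M/\phi),\qquad J=\lambda_0v_0.$$

A sequence of networks is *weakly coupled* if $\max_{i,j\ge1}|w_{ij}|=o(1/d)$ and $\max_j|w_{0j}-w_0|\to0$.

**Lemma 1 (Checking the conditions).** *Assume R1 and R2.*

*(i) If the graph is a DAG and $d^3\log d/T\to0$, then R4 holds.*

*(ii) If the graph is a DAG, $\max_{i,j\ge1}|w_{ij}|=O(1/d)$ and $d^2\log^2d/T\to0$, then R3 and R4 hold.*

*(iii) If the network is weakly coupled and $d^2\log^2d/T\to0$, then R3 and R4 hold, and $TJ\sigma_{ij}^2\to1$ uniformly in $i,j\ge1$.*

By part (i), conditions A2–A6 of ZGJ imply R1–R4, provided their increasing $g$ has $g(1/\phi)>0$. Under R1–R3 we have $\sigma_{ij}\asymp T^{-1/2}$, so their signal condition A7 reads $\theta_{\min}/d\to\infty$.

**Remark 1.** Condition A6 of ZGJ includes the intercept in the norm, and it fails for weakly coupled networks. For $u=(-m_0,1/d,\dots,1/d)$, the coupling in the proof of Lemma 1(iii) gives $u^\top H_ju\to0$, while $\|u\|\ge m_0$. Our optimality statements therefore refer to the class defined by R1–R4.

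### 4.1 Signal strengths that suffice

**Theorem 1 (Adaptive exact recovery).** *Assume R1–R4 and fix $\epsilon\in(0,1)$. Let $s=|\mathcal E|$ and $k=k(\mathcal E)$. If*

$$\theta_{\min}\ge\mu(s,k)+3\epsilon\ell,$$

*then Algorithm 1 achieves exact recovery with probability tending to 1.*

Theorem 2 of ZGJ gives exact recovery when $D-s=o(1)$, that is, for complete DAGs. For those graphs their estimator needs no more signal than Algorithm 1.

**Theorem 2 (The DAG-constrained unpenalized MLE).** *Assume R1–R4 and fix $\epsilon\in(0,1)$. Suppose the graph is a complete DAG and $\theta_{\min}\ge(2+\epsilon)\ell$. With probability tending to 1, $\sum_j\mathcal L_j$ has a unique global minimizer over acyclic networks without self-loops, and this minimizer achieves exact recovery.*

The example in Section 5 of ZGJ is a complete DAG with weights about $1/d$. Their conditions require $T\gg d^4$. By Lemma 1(ii) and Theorem 2, $T\gg d^2\log^2d$ suffices, with no eigenvalue assumption.

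### 4.2 Signal strengths that do not suffice

We consider three classes of graphs, with $1\le s\le D$ and $1\le f\le D/2$.

| Class $\mathcal C$ | Members | Threshold $\mu_{\mathcal C}$ |
|---|---|---|
| $\mathbb D(s)$ | DAGs with $s$ edges | $\mu(s,D-s)$ |
| $\mathbb G(s)$ | all directed graphs with $s$ edges | $\mu(s,2D-s)$ |
| $\mathbb F(f)$ | complete DAGs plus $f$ backward edges | $\mu(D+f,f)$ |

**Theorem 3 (Lower bounds).** *Assume R1, fix $\epsilon\in(0,1)$, and let $0<\beta=o(1/d)$. Let $\mathrm P_{\mathcal E}$ be the law of (1) with*

$$w_{ij}=\beta\,1\{(i,j)\in\mathcal E\},\qquad w_{0j}=w_0-m_0\sum_{i\ge1}w_{ij}.$$

*If $\mathcal C$ is one of the three classes and $\beta\sqrt{TJ}\le\mu_{\mathcal C}-\epsilon\ell$, then*

$$\sup_{\hat{\mathcal E}}\ \min_{\mathcal E\in\mathcal C}\ \mathrm P_{\mathcal E}(\hat{\mathcal E}=\mathcal E)\to0,$$

*where the supremum is over all estimators. For $\mathbb D(s)$ with $s<D$, this remains true when a valid topological order is given.*

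When $\beta=o(1/(d\ell))$ and $\beta\sqrt{TJ}=\mu_{\mathcal C}-\epsilon\ell$, Lemma 1(iii) shows that these networks satisfy R1–R4, with $\theta_{\min}\sim\beta\sqrt{TJ}$. The leading constants in Theorems 1 and 2 are therefore optimal.

### 4.3 The value of acyclicity

**Corollary 1 (Critical observation time).** *Assume R1. Let $0<\beta\le\bar\beta$, with $\beta=o(1/(d\ell))$ and $\bar\beta=o(1/d)$. For one of the three classes $\mathcal C$, consider all networks with graph in $\mathcal C$, edge weights satisfying $\beta\le|w_{ij}|\le\bar\beta$, and $|w_{0j}-w_0|\le c_0d\bar\beta$. Put*

$$T^*(\mathcal C)=\mu_{\mathcal C}^2/(J\beta^2),$$

*and fix $\delta\in(0,1)$.*

*(i) If $T\ge(1+\delta)T^*(\mathcal C)$, the worst-case probability of exact recovery by Algorithm 1 with $\epsilon=\delta/10$ tends to 1.*

*(ii) If $T\le(1-\delta)T^*(\mathcal C)$, the worst-case probability of exact recovery by any estimator tends to 0.*

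*(iii) If $\log(1+D-s)/\log d\to\gamma\in[0,2]$, then*

$$\frac{T^*(\mathbb G(s))}{T^*(\mathbb D(s))}\longrightarrow\frac8{(\sqrt2+\sqrt\gamma)^2}\in[1,4].$$

Some values for dense graphs are as follows.

| Graphs | Limit of $J\beta^2T^*/\log d$ |
|---|---|
| unrestricted, with $D$ edges | $16$ |
| DAGs with 99% of pairs adjacent | $16$ |
| DAGs with $d$ non-adjacent pairs | $(2+\sqrt2)^2\approx11.66$ |
| complete DAGs plus $d$ feedback edges | $(2+\sqrt2)^2\approx11.66$ |
| complete DAGs | $4$ |

## 5 Discussion

The numbers $D-s$ and $2D-s$ appear in ZGJ as bounds on the false edges of two particular estimators. For weakly coupled networks, they also determine the limits of all estimators, but only through their logarithms. The whole first-order gain is available without imposing the constraint, since Algorithm 1 never assumes acyclicity. Feedback edges added to a complete DAG cost as much as the same number of missing edges. This quantifies, in one setting, the relaxation that ZGJ propose in their discussion.

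Three questions remain. **(a)** Condition R4 requires $T\gg d^2\log d$, so our upper bounds do not cover short recordings of sparse networks. **(b)** For a particular strongly coupled network, Theorem 1 need not be tight, and we do not claim the factor-four bound there. **(c)** Our results concern leading constants. They are compatible with the finite-sample gains in the simulations of ZGJ, but do not quantify them.

## Appendix A. Notations and cited tools

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $P_V$ is the orthogonal projection onto $V$. Constants $c,C$ may change between lines. "With high probability" (w.h.p.) means with probability tending to 1. All $o(\cdot)$ terms have nonrandom bounds that are uniform in the node indices. Put $\psi(u)=e^u-1-u$.

**Poisson embedding** (Brémaud and Massoulié, 1996). Take independent unit-rate Poisson processes $\Pi_j$ on $(0,\infty)\times[0,\Lambda]$. A point $(t,u)$ of $\Pi_j$ is an event of node $j$ when $u\le\lambda_j(t-)$. If two processes use the same $\Pi_j$, then for every interval $B$,

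$$\mathrm P(\text{their events at }j\text{ differ in }B)\le\mathrm E\int_B|\lambda_j-\lambda_j'|\,dt\le\Lambda c_0\sum_i|w_{ij}|\int_B\mathrm P(x_i\ne x_i')\,dt.\tag{A.1}$$

The second inequality applies when they also have the same parameters.

**Matrix Bernstein inequality** (Tropp, 2012). Let $X_q$ be independent, centered, symmetric $p\times p$ matrices with $\|X_q\|\le L$, and put $v=\|\sum_q\mathrm EX_q^2\|$. Then

$$\mathrm P\Big(\Big\|\sum_qX_q\Big\|\ge u\Big)\le2p\exp\Big\{-\frac{u^2/2}{v+Lu/3}\Big\}.$$

**Mecke's formula** (Last and Penrose, 2017, Theorem 4.1). For a unit-rate Poisson process $\Pi$, a bounded functional $F$ and a set $B$ of finite measure,

$$\operatorname{cov}\{F(\Pi),\Pi(B)\}=\int_B\mathrm E\{F(\Pi+\delta_z)-F(\Pi)\}\,dz.$$

**Diaconis–Graham inequality** (1977). The number of pairs on which two rankings disagree is at most the sum of the absolute differences of the ranks.

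## Appendix B. Proofs of main results

Appendix B.1 develops a Gaussian approximation to the likelihood. Appendix B.2 contains a combinatorial lemma and the tools for the lower bound. Appendix B.3 proves the results of Section 4.

### B.1 Preliminary lemmas on the likelihood

Conditions R1–R4 are assumed throughout this subsection.

**Lemma B.1 (Time averages).** *Let $\Phi_1,\dots,\Phi_d$ be nonrandom functions of $x\in[0,c_0]^d$, with positive semidefinite values of dimension at most $(d+1)^2$. Suppose $\|\Phi_j\|\le R=O(d^2)$ and $\bar\Phi_j:=T^{-1}\mathrm E\int_0^T\Phi_j(x(t))\,dt\preceq I$. Then w.h.p.*

$$\max_j\Big\|\frac1T\int_0^T\Phi_j(x(t))\,dt-\bar\Phi_j\Big\|\le C\big(\sqrt{\tau R\log d/T}+Rd^{-5/2}\big).$$

**Proof.** Let $x'$ be the process restarted from an empty history at time $t_0$, with the same Poisson points. Put $p_j^{(n)}=\sup_{t\ge t_0+n\phi}\mathrm P(x_j(t)\ne x_j'(t))$. By (A.1), $p^{(n)}\le A^\top p^{(n-1)}$ entrywise. Hence $\mathrm P(x(t)\ne x'(t))\le d^{-3}$ for $t\ge t_0+\tau\phi$.

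Split $[0,T]$ into equal blocks $B_q$ with length in $[\tau\phi,2\tau\phi]$. On $B_q$, let $x^\flat$ be the process restarted at the left end of $B_{q-1}$, with $x^\flat=x$ on $B_1$. By Markov's inequality, w.h.p. $x^\flat\ne x$ for at most a fraction $d^{-5/2}$ of the time. Replacing $x$ by $x^\flat$ then changes each average and its mean by at most $Rd^{-5/2}$.

The matrices $Y_q=T^{-1}\int_{B_q}\Phi_j(x^\flat)\,dt$ with $q$ of a given parity are independent. They satisfy $0\preceq Y_q\preceq(2\tau\phi R/T)I$, so $\|\sum_q\mathrm EY_q^2\|\le C\tau R/T$. Since $\tau R\log d/T\to0$, matrix Bernstein bounds the deviation for each parity by $C\sqrt{\tau R\log d/T}$, except with probability $d^{-2}$. Take a union bound over $j$. ∎

Define $y_j=H_j^{-1/2}\tilde x$ and

$$\xi_j=T^{-1/2}\int_0^Ty_j(t-)\,(dN_j-\lambda_j\,dt),\qquad a_{ij}=\frac{H_j^{-1/2}e_i}{\|H_j^{-1/2}e_i\|},\qquad \zeta_{ij}=a_{ij}\cdot\xi_j.$$

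We parametrize column $j$ by $\tilde w_j+T^{-1/2}H_j^{-1/2}z$. Its $i$th weight is then $\sigma_{ij}(\theta_{ij}+a_{ij}\cdot z)$. Relative to $z=0$, the function $T\mathcal L_j$ changes by

$$F_j(z)=-z\cdot\xi_j+\int_0^T\psi(y_j\cdot z/\sqrt T)\,\lambda_j\,dt.$$

For nonrandom $z_1,\dots,z_d$, the variable $\exp\{-\sum_jF_j(z_j)\}$ is a likelihood ratio and has mean 1.

By R3 and $[H_j^{-1}]_{ii}\ge1/[H_j]_{ii}\ge1/(\Lambda c_0^2)$,

$$\sum_{i=1}^d(a_{ij}\cdot z)^2\le\Gamma\|z\|^2,\qquad\Gamma=\Lambda c_0^2/c_2\ge1.\tag{B.1}$$

Also $\|y_j\|^2\le Cd$ for every $x\in[0,c_0]^d$. Indeed, if $u^\top H_ju=1$, then R3 gives $|u\cdot\tilde x|\le|u\cdot\tilde x(t)|+c_0\sqrt{d/c_2}$. The first term on the right has expected time average at most $\sqrt\Lambda$.

Put $\rho=(T\log d)^{1/4}$. By R4, $\ell\sqrt d\ll\rho\ll\sqrt{T/d}$.

**Lemma B.2 (Local expansion).** *Let $P_1,\dots,P_d$ be nonrandom orthogonal projections. There is an event $\Omega$ with $\mathrm P(\Omega)\to1$ on which, for all $j$:*

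*(a) $\|\nabla^2F_j(z)-I\|=o(1)$ uniformly for $\|z\|\le\rho$;*

*(b) $\|\xi_j\|\le3\ell\sqrt{d+1}$ and $\max_i|\zeta_{ij}|\le3\ell$;*

*(c) $\|\nabla F_j(P\xi_j)+(I-P)\xi_j\|=o(\ell)$ for $P\in\{I,P_j\}$.*

**Proof.** Drop the index $j$. Define the measures $\hat\nu[f]=T^{-1}\int_0^Tf(y(t))\lambda(t)\,dt$ and $\nu=\mathrm E\hat\nu$. Lemma B.1 with $\Phi=\lambda yy^\top$ gives, w.h.p. for all $j$,

$$\|\hat\nu[yy^\top]-I\|=o(d^{-1/2}).\tag{B.2}$$

Call this event $\Omega_1$. Since $\nabla^2F(z)=\hat\nu[yy^\top e^{y\cdot z/\sqrt T}]$ and $\rho\sqrt{d/T}\to0$, part (a) holds on $\Omega_1$.

Let $u$ be a nonrandom unit vector and $0\le r\le4\ell$. Markov's inequality for $e^{-F(\pm ru)}$ gives

$$\mathrm P(\Omega_1,\ |u\cdot\xi|\ge r)\le2e^{-(1-o(1))r^2/2}.\tag{B.3}$$

Part (b) follows by a union bound with $r=3\ell$.

For (c), we first bound a fourth moment. By (B.3) and Fubini's theorem, the set $\{y:|y\cdot P\xi|>4\ell\|y\|\}$ has expected $\nu$-measure at most $\Lambda d^{-7}$ on $\Omega_1$. So w.h.p. its measure is at most $d^{-2}$, for all $j$ and both choices of $P$. On this set $(y\cdot P\xi)^4\le Cd^4\ell^4$ by (b). Thus $z=P\xi$ satisfies $\nu[(y\cdot z)^4]\le Cd^2\ell^4$.

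Let $Q=\nu[(y\otimes y)(y\otimes y)^\top]$, and define $\hat Q$ likewise with $\hat\nu$. Apply Lemma B.1 to

$$\Phi=\lambda\,(Q+I)^{-1/2}(y\otimes y)(y\otimes y)^\top(Q+I)^{-1/2},$$

for which $R=O(d^2)$. It gives $\hat Q\preceq2(Q+I)$ w.h.p. for all $j$. Therefore

$$\hat\nu[(y\cdot z)^4]\le2\nu[(y\cdot z)^4]+2\|z\|^4\le Cd^2\ell^4.$$

Finally,

$$\nabla F(z)=-\xi+\hat\nu[yy^\top]z+\sqrt T\,\hat\nu[y\,\psi(y\cdot z/\sqrt T)].$$

The second term is $z+o(\ell)$ by (B.2) and (b). Since $\psi(u)\le u^2$ for $|u|\le1$, Cauchy–Schwarz bounds the norm of the third by $CT^{-1/2}\hat\nu[(y\cdot z)^4]^{1/2}\le Cd\ell^2/\sqrt T=o(\ell)$. ∎

The next lemma uses the method of mixtures (de la Peña et al., 2004).

**Lemma B.3 (Joint tails).** *For each $\eta\in(0,1)$ there is $C_\eta$ such that, for all large $d$, all nonrandom subspaces $V_j$ of total dimension $n$, and all $r\ge0$,*

$$\mathrm P\Big(\Omega,\ \sum_j\|P_{V_j}\xi_j\|^2\ge r\Big)\le C_\eta^n\exp\Big\{-\frac r{2(1+\eta)}\Big\}.$$

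**Proof.** On $\Omega$, we have $-F_j(z)\ge z\cdot\xi_j-(1+\eta/2)\|z\|^2/2$ for $\|z\|\le\rho$. Suppose $n_j=\dim V_j\ge1$. Integrate $e^{-F_j}$ against the centered Gaussian law on $V_j$ with covariance $(2/\eta)I$, and complete the square. The resulting Gaussian law has second moment at most $\|\xi_j\|^2+d+1=o(\rho^2)$, so it gives the ball $\|z\|\le\rho$ mass at least $1/2$. The integral is therefore at least

$$\frac12\Big\{\frac\eta{2(1+\eta)}\Big\}^{n_j/2}\exp\Big\{\frac{\|P_{V_j}\xi_j\|^2}{2(1+\eta)}\Big\}.$$

The product of the integrals has mean 1 by Fubini's theorem. Apply Markov's inequality. ∎

In particular, consider $1\le n\le d^2$ variables of the form $u\cdot\xi_j$, with $j$ and $u$ nonrandom and $\|u\|\le1$. For each fixed $\delta>0$, w.h.p.

$$\max|u\cdot\xi_j|\le\sqrt{2\log n}+\delta\ell.\tag{B.4}$$

Indeed, the failure probability on $\Omega$ is at most $C_\eta d^{2\eta-\delta^2/4}$, and we may take $\eta<\delta^2/8$.

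**Lemma B.4 (Wald statistics).** *On $\Omega$, for $P\in\{I,P_j\}$, the function $F_j$ has a unique minimizer on the range of $P$, at distance $o(\ell)$ from $P\xi_j$. If $\theta_{\min}\ge\mu$ with $\mu=O(\ell)$, then on $\Omega$*

$$\operatorname{sign}(w_{ij})Z_{ij}\ge\mu-|\zeta_{ij}|-o(\ell)\ \text{ for edges},\qquad|Z_{ij}|\le|\zeta_{ij}|+o(\ell)\ \text{ for non-edges}.$$

**Proof.** On the range of $P$, the gradient at $P\xi_j$ is $o(\ell)$. The Hessian is at least $I/2$ within distance $\rho/2$ of that point. Convexity gives the first claim. Taking $P=I$ and using Lemma B.2(a) gives $\hat\sigma_{ij}/\sigma_{ij}=1+o(1)$. Hence $Z_{ij}=(1+o(1))\{\theta_{ij}+\zeta_{ij}+o(\ell)\}$. Both inequalities follow because $|\zeta_{ij}|\le3\ell$. ∎

### B.2 Supporting lemmas

The first lemma is the argument of Coppersmith et al. (2010), applied to arbitrary directed graphs.

**Lemma B.5 (Sorting by out-degree).** *Let $\hat K$ be the complete DAG that orders the nodes by decreasing out-degree in $\mathcal E$. Then $k(\mathcal E)\le|\mathcal E\triangle\hat K|\le5k(\mathcal E)$.*

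**Proof.** Let $K$ attain $k=k(\mathcal E)$. The out-degree vectors of $\mathcal E$ and $K$ are within $L_1$-distance $k$. Those of $K$ and $\hat K$ are rearrangements of $(0,\dots,d-1)$, and the rearrangement sorted like $\mathcal E$ is a closest one. So the out-degree vectors of $K$ and $\hat K$ are within distance $2k$. By the Diaconis–Graham inequality, the two orders disagree on at most $2k$ pairs. Thus $|K\triangle\hat K|\le4k$. ∎

For the next two lemmas, assume only R1 and $T/(d^2\log d)\to\infty$. Let $\mathrm P_W$ be the law with intensities $\lambda_j^W=\lambda_0\exp\{\sum_iw_{ij}(x_i-m_0)\}$. We consider matrices $W$ with entries at most $C\ell/\sqrt T$ in absolute value, for a fixed large $C$. For these, $\lambda_j^W=\lambda_0+o(1)$ uniformly. For a matrix $V$, define

$$f_j^V=(TJ)^{-1/2}\sum_iV_{ij}(x_i-m_0),\qquad U_W(V)=\sum_j\int_0^Tf_j^V(t-)\,(dN_j-\lambda_j^W\,dt).$$

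Let $L_W(V)$ be the likelihood ratio of $\mathrm P_{W+V/\sqrt{TJ}}$ with respect to $\mathrm P_W$.

**Lemma B.6 (Likelihood ratios).** *There is an event $G$, not depending on $W$, with $\mathrm P_W(G)\to1$ uniformly, on which*

$$\max_{i,i'}\Big|\frac1T\int_0^T(x_i-m_0)(x_{i'}-m_0)\,dt-v_01\{i=i'\}\Big|=o(1).\tag{B.5}$$

*On $G$, uniformly over $V$ with at most four nonzero entries, each $O(\ell)$,*

$$\log L_W(V)=U_W(V)-\|V\|_{\mathrm F}^2/2+o(\ell^2).\tag{B.6}$$

**Proof.** Let $x^0$ be the covariates of the process with constant rates $\lambda_0$, built from the same Poisson points. Fix $\eta>0$. We have $x_i\ne x_i^0$ only within time $\phi$ after a point of $\Pi_i$ in a fixed horizontal strip of height $o(1)$. The number of such points is Poisson with mean $o(T)$. Thus $x_i=x_i^0$ outside a fraction $\eta$ of the time, except with probability $e^{-cT}$.

For $x^0$, split the integral in (B.5) into intervals of length $\phi$. Alternate intervals contribute independent bounded variables, and the integrand has mean $v_01\{i=i'\}$ for $t\ge\phi$. Hoeffding's inequality bounds the deviation by $\eta$, except with probability $Ce^{-cT}$. Take a union bound and let $\eta\to0$ slowly. This proves (B.5).

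The likelihood formula gives $\log L_W(V)=U_W(V)-\sum_j\int_0^T\psi(f_j^V)\lambda_j^W\,dt$. Since $f_j^V=o(1)$ uniformly, (B.5) yields (B.6). ∎

The last lemma is a truncated second moment argument of the kind used in signal detection (Ingster and Suslina, 2003). It relies on the fact that likelihood ratios for different columns multiply exactly.

**Lemma B.7 (An extreme score exists).** *Let $V_1,\dots,V_n$ have disjoint off-diagonal supports of size at most two, and Frobenius norm 1. Suppose at most $n^2d^{-1/2}$ ordered pairs $a\ne a'$ use a common column. For each fixed $\delta>0$, uniformly in $W$ and in these matrices,*

$$\mathrm P_W\big(\max_aU_W(V_a)\ge\sqrt{2\log n}-\delta\ell\big)\to1.$$

**Proof.** Under $\mathrm P_W$, each $U_W(V_a)$ has mean zero and bounded variance. Put $h=\sqrt{2\log n}-\delta\ell/2$. If $h\le\delta\ell/4$, Chebyshev's inequality for $U_W(V_1)$ suffices. Otherwise, define

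$$G_a=G\cap\{|U_W(V_a)-h|\le\delta\ell/2\},\qquad Y=\frac1n\sum_aL_W(hV_a)1_{G_a}.$$

Let $W_a=W+hV_a/\sqrt{TJ}$. On $G$, (B.5) gives

$$U_W(V_a)-U_{W_a}(V_a)=\sum_j\int_0^Tf_j^{V_a}\big(e^{hf_j^{V_a}}-1\big)\lambda_j^W\,dt=h+o(\ell).$$

Chebyshev's inequality under $\mathrm P_{W_a}$ now gives $\mathrm P_{W_a}(G_a)\to1$ uniformly. Hence $\mathrm E_WY\to1$.

The terms of $\mathrm E_WY^2$ are of three kinds.

- If $V_a$ and $V_{a'}$ share no column, then $L_W(hV_a)L_W(hV_{a'})=L_W(hV_a+hV_{a'})$, which has mean 1. These terms contribute at most 1.
- If $a\ne a'$ share a column, their supports are still disjoint. By (B.6), the same identity holds on $G$ up to a factor $d^{o(1)}$. These terms contribute at most $d^{-1/2+o(1)}$.
- On $G_a$, we have $L_W(hV_a)\le\exp\{h^2/2+h\delta\ell/2+o(\ell^2)\}=n\,d^{-\delta^2/8+o(1)}$. The diagonal terms therefore contribute $o(1)$.

Thus $\mathrm P_W(Y>0)\ge(\mathrm E_WY)^2/\mathrm E_WY^2\to1$. When $Y>0$, some $G_a$ occurs, which proves the claim. ∎

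### B.3 Proofs of the results in Section 4

**Proof of Lemma 1.** For (i), take $\tau=d$, since $A^d=0$ for a DAG. For R4 in the other parts, take $\tau=\lceil\log d\rceil$. In (ii), $\mathbf 1^\top A^\tau\mathbf 1\le\binom d{\tau+1}(C/d)^\tau\le dC^\tau/\tau!$. In (iii), $\mathbf 1^\top A^\tau\mathbf 1\le d\,\{o(1)\}^\tau$. Both bounds are eventually below $d^{-3}$.

For R3, note that $\mathrm E\{\lambda_j(u_0+v\cdot x)^2\}\ge(\inf\lambda_j)\operatorname{var}(v\cdot x)$. It therefore suffices to bound $\operatorname{var}(v\cdot x(t))$ from below for $t\ge\phi$.

*Part (ii).* Fix a small $\delta\in(0,\phi)$ and put $Y_i=\Pi_i((t-\delta,t]\times[0,1/\Lambda])$. A point added to $\Pi_i$ in this rectangle always becomes an event. Let $p$ be the maximum, over nodes, of the probability that the addition changes some other event at that node by time $t$. By (A.1), $p\le C\delta(1/d+p)$. So $p\le2C\delta/d$ for small $\delta$.

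The addition changes $\mathrm Ex_{i'}(t)$ by at most $c_0p$ for $i'\ne i$. With probability $e^{-\Lambda\phi}$, the process $\Pi_i$ has no other point in the window $(t-\phi,t]$. Since $g$ is nondecreasing, the addition increases $\mathrm Ex_i(t)$ by at least $g(1/\phi)e^{-\Lambda\phi}-c_0p$. Mecke's formula gives

$$\operatorname{cov}(v\cdot x(t),v\cdot Y)\ge\frac\delta\Lambda\big\{g(1/\phi)e^{-\Lambda\phi}-c_0dp\big\}\|v\|^2.$$

The term in braces is bounded away from zero for small fixed $\delta$. Since $\operatorname{var}(v\cdot Y)=\delta\|v\|^2/\Lambda$, Cauchy–Schwarz gives $\operatorname{var}(v\cdot x(t))\ge c\|v\|^2$.

*Part (iii).* Let $x^0$ be the constant-rate version from the proof of Lemma B.6. By (A.1), $\mathrm P(x_i(t)\ne x_i^0(t))=o(1)$, so $\operatorname{cov}(x_i,x_i^0)=v_0+o(1)$.

Next, replace $\Pi_i$ by an independent copy. The resulting process $x'$ is independent of $x_i^0$. By (A.1), the quantity $p=\sup_{t,\,i'\ne i}\mathrm P(x_{i'}(t)\ne x'_{i'}(t))$ satisfies $p\le o(1/d)(1+dp)$. Hence $|\operatorname{cov}(x_{i'},x_i^0)|\le c_0^2p=o(1/d)$ for $i'\ne i$.

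It follows that $\operatorname{cov}(v\cdot x,v\cdot x^0)\ge(v_0-o(1))\|v\|^2$, while $\operatorname{var}(v\cdot x^0)=v_0\|v\|^2$. By Cauchy–Schwarz, R3 holds with $J-o(1)$ in place of $c_2$. Finally,

$$1/(T\sigma_{ij}^2)=\min\{u^\top H_ju:u_i=1\}.$$

This is at least $J-o(1)$, and the choice $u=e_i-m_0e_0$ shows that it is at most $J+o(1)$. ∎

**Proof of Theorem 1.** Put $\kappa=\sqrt{2\log(1+k)}$ and $\mu=\mu(s,k)+3\epsilon\ell$. Since $s+k\ge D$,

$$\mu\ge(2+3\epsilon)\ell+\sqrt{2\log(1+\min(s,k))}-o(1).\tag{B.7}$$

*Step 1: exceptional pairs.* For the analysis, number the nodes so that $K=\{(i,j):i<j\}$ is a nearest complete DAG. Call an unordered pair *defective* if one of its orientations lies in $\mathcal E\triangle K$. Let $n_i$ count the defective pairs containing $i$, so that $\sum_in_i\le2k$.

Call $\{i,j\}$ *exceptional* if it is defective, or if $n_i+n_j\ge1$ and $|i-j|\le n_i+n_j+2b$. Charge each pair of the second kind to an endpoint with the larger count. Node $i$ receives at most $4n_i(1+b)$ charges. There are thus at most $(9+8b)k$ exceptional pairs, and they are nonrandom.

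By Lemma B.4, (B.4) and (B.7), the following hold w.h.p.

- (E1) Every non-edge has $|Z_{ij}|\le(2+\epsilon)\ell$.
- (E2) Every edge has $\operatorname{sign}(w_{ij})Z_{ij}>\kappa+2\epsilon\ell$.
- (E3) Every edge in an exceptional pair has $|Z_{ij}|>(2+\epsilon)\ell$.
- (E4) Every non-edge in an exceptional pair has $|Z_{ij}|\le\kappa+\epsilon\ell/2$.

For (E3), we used that there are at most $\min(s,Cbk)$ such edges.

By Lemma B.3, the expected number on $\Omega$ of exceptional non-edges with $|Z_{ij}|>\epsilon\ell$ is at most $Cbk\,d^{-\epsilon^2/4}$. Markov's inequality gives, w.h.p.:

- (E5) At most $k/2$ exceptional non-edges have $|Z_{ij}|>\epsilon\ell$.

*Step 2: upsets.* A non-defective pair $i<j$ is an *upset* if $j$ beats $i$. On $\Omega$, an upset implies $|\zeta_{ij}|+|\zeta_{ji}|\ge\mu-o(\ell)\ge2(1+\epsilon)\ell$. Therefore

$$\zeta_{ij}^2+\zeta_{ji}^2\ge2(1+\epsilon)^2\ell^2.\tag{B.8}$$

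Choose $\eta$ with $(1+\eta)^2=1+\epsilon$. The two variables in (B.8) belong to different columns, so Lemma B.3 bounds the probability of this event on $\Omega$ by $Cd^{-1-\epsilon}$. Thus w.h.p.:

- (E6) There is no upset with $j-i\le2b$.

Fix a node $v$ and an integer $q>1/\epsilon$. Call $i,i'$ *linked* if $|a_{iv}\cdot a_{i'v}|>\eta/q$. By (B.1), each node is linked to at most $\Gamma q^2/\eta^2$ others. Since $b\to\infty$, every set of more than $b/2$ nodes contains $q$ pairwise unlinked nodes.

For $q$ such nodes $i\neq v$, the vectors $a_{iv}$ have a Gram matrix of norm at most $1+\eta$. The vectors $a_{vi}$ belong to $q$ distinct other columns. Let $V_j$ be the span of those of the $2q$ vectors that belong to column $j$. If all $q$ pairs $\{i,v\}$ are upsets, (B.8) gives

$$\sum_j\|P_{V_j}\xi_j\|^2\ge2q(1+\epsilon)^2\ell^2/(1+\eta).$$

By Lemma B.3, this has probability at most $Cd^{-q(1+\epsilon)}$ on $\Omega$. There are at most $d^{q+1}$ choices of the nodes. Thus w.h.p.:

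- (E7) Every node is in at most $b/2$ upsets.

*Step 3: the output.* Assume (E1)–(E7). Then $|\mathrm{sc}(i)-(d-i)|\le n_i+b/2$, so for $i<j$,

$$\mathrm{sc}(i)-\mathrm{sc}(j)\ge j-i-n_i-n_j-b.$$

Let $i<j$ be a non-exceptional pair. If $j-i>n_i+n_j+2b$, the score difference exceeds $b$. Otherwise $n_i=n_j=0$ and $j-i\le2b$. In that case the difference exceeds $-b$, and $i$ beats $j$ by (E6). In both cases the edge $(i,j)$ is favored and the non-edge $(j,i)$ is not.

By (E1)–(E3), for every $t\le\kappa+2\epsilon\ell$ the set $\hat{\mathcal E}(t)$ therefore contains $\mathcal E$, with correct signs. Its other members can only be exceptional non-edges with $|Z_{ij}|>t$.

By (E5), $|\hat{\mathcal E}(\epsilon\ell)\triangle\mathcal E|\le k/2$. The triangle inequality and Lemma B.5 give $k/2\le\hat k\le15k/2$. Hence $\hat t=\kappa+\epsilon\ell+O(1)$, and (E4) gives $\hat{\mathcal E}(\hat t)=\mathcal E$. ∎

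**Proof of Theorem 2.** Let the true order be $1,\dots,d$, and put $S_j=\{1,\dots,j-1\}$ and $\mu=(2+\epsilon)\ell$. For a set $S$ of nodes, define

$$M_j(S)=H_j^{1/2}\operatorname{span}\{e_i:i\in S\cup\{0\}\},\qquad\vartheta_j=\sqrt T\,H_j^{1/2}\tilde w_j\in M_j(S_j).$$

The parameter $z$ has all its parents in $S$ exactly when $\vartheta_j+z\in M_j(S)$. Let $F_j[S]$ be the infimum of $F_j$ over such $z$. Work on the event $\Omega$ with $P_j=P_{M_j(S_j)}$.

For an order $\pi$, let $S_j^\pi$ be the set of nodes preceding $j$, and put

$$\Delta(\pi)=\sum_j\{F_j[S_j^\pi]-F_j[S_j]\}.$$

Every acyclic network is compatible with some order. We show that w.h.p. $\Delta(\pi)>0$ for every $\pi$ other than the true order.

*Step 1: reduction to one interval.* Cut $\{1,\dots,d\}$ after each $m$ for which $\pi$ places $1,\dots,m$ before all other nodes. Then $\Delta$ is additive over the resulting intervals. It suffices to treat orders that rearrange a single interval and have no cut inside it.

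Suppose such an order has $n\ge1$ inversions. Sorting it by $n$ adjacent transpositions must use every internal position, so the interval has at most $n+1$ nodes. The order is determined by the left endpoint and the numbers $r_j=|S_j\setminus S_j^\pi|$, which sum to $n$. There are therefore at most $d\binom{2n}n\le d\,4^n$ such orders.

*Step 2: one column.* Within $M_j(S_j\cup S_j^\pi)$, let $\mathcal A_j$ and $\mathcal B_j$ be the orthogonal complements of $M_j(S_j^\pi)$ and $M_j(S_j)$, respectively. Put

$$X_j=\|P_{\mathcal A_j}\xi_j\|,\qquad Y_j=\|P_{\mathcal B_j}\xi_j\|,\qquad\alpha_j^2=\mu^2\max(1,r_j/\Gamma)\,1\{r_j\ge1\}.$$

The parameter $z'=-P_{\mathcal A_j}\vartheta_j$ has all its parents in $S_j^\pi$. Thus $a_{ij}\cdot z'=-\theta_{ij}$ for $i\in S_j\setminus S_j^\pi$. Since the $a_{ij}$ are unit vectors satisfying (B.1), we get $\|P_{\mathcal A_j}\vartheta_j\|\ge\alpha_j$.

For fixed $\eta\in(0,1/2)$, we claim that

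$$2\{F_j[S_j^\pi]-F_j[S_j]\}\ge(1-\eta)(\alpha_j-X_j-2\eta Y_j)_+^2-\frac{Y_j^2}{1-\eta}-o(\ell^2).\tag{B.9}$$

Let $z$ have all its parents in $S_j^\pi$. Put $h=z-P_j\xi_j$, which lies in $M_j(S_j\cup S_j^\pi)$, and $p=P_{\mathcal B_j}\xi_j$. If $\|h\|\le\rho/2$, Lemma B.2 gives

$$2\{F_j(z)-F_j(P_j\xi_j)\}\ge-2p\cdot h+(1-\eta)\|h\|^2-o(\ell^2)=(1-\eta)\Big\|h-\frac p{1-\eta}\Big\|^2-\frac{Y_j^2}{1-\eta}-o(\ell^2).$$

Moreover, $P_{\mathcal A_j}(h-p)=-P_{\mathcal A_j}(\vartheta_j+\xi_j)$. The norm in the last expression is therefore at least $\alpha_j-X_j-2\eta Y_j$.

If $\|h\|>\rho/2$, Lemma B.2 and convexity give $2\{F_j(z)-F_j(P_j\xi_j)\}\ge\rho^2/8\ge\alpha_j^2$. Since $F_j[S_j]\le F_j(P_j\xi_j)$, (B.9) follows. Its error term does not depend on $\pi$.

*Step 3: summing over columns.* Let $\alpha,X,Y$ be the Euclidean norms of $(\alpha_j),(X_j),(Y_j)$. Note that $\alpha^2\ge n\mu^2/\Gamma$. Suppose $\Delta(\pi)\le0$. Summing (B.9) over the interval and using the triangle inequality gives

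$$\alpha\le X+\{2\eta+(1-\eta)^{-1}\}Y+o(\sqrt n\,\ell),\qquad\text{so}\qquad\alpha\le(1+5\eta)(X+Y).$$

Put $V_j=\mathcal A_j+\mathcal B_j$ and $R^2=\sum_j\|P_{V_j}\xi_j\|^2$. The total dimension of the $V_j$ is at most $2n$. There are two cases.

- If at least two of the $r_j$ are positive, then $\alpha^2\ge2\mu^2$ and $X+Y\le2R$.
- If only $r_{j_0}$ is positive, node $j_0$ gains no parent, so $\mathcal B_{j_0}=\{0\}$. Also $\mathcal A_j=\{0\}$ for $j\ne j_0$. Then $X+Y\le\sqrt2R$ and $\alpha^2\ge\mu^2$.

In both cases,

$$R^2\ge\frac{\mu^2}{2(1+5\eta)^2}\max\Big(1,\frac n{2\Gamma}\Big).$$

Choose $\eta$ with $(1+\eta)(1+5\eta)^2\le1+\epsilon/2$. By Lemma B.3, the probability on $\Omega$ that some order from Step 1 has $\Delta(\pi)\le0$ is at most

$$\sum_{n\ge1}d\,(4C_\eta^2)^n\,d^{-(1+\epsilon/2)\max(1,\,n/(2\Gamma))}=O(d^{-\epsilon/2}).$$

Thus w.h.p. the constrained minimizer is the unique minimizer for the true order. By Lemma B.4, its weights divided by $\sigma_{ij}$ equal $\theta_{ij}+(P_ja_{ij})\cdot\xi_j+o(\ell)$ for $i<j$. By (B.4), w.h.p. all of them have the correct sign. ∎

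**Proof of Theorem 3.** An estimator may discard data, so we may increase $T$ until $\mu:=\beta\sqrt{TJ}$ equals $\mu_{\mathcal C}-\epsilon\ell$. Then $\mu\asymp\ell$ and $T/(d^2\log d)\to\infty$, so Lemmas B.6 and B.7 apply.

Put the uniform prior on a subfamily of $\mathcal C$. Maximum likelihood over that subfamily maximizes the average probability of success. It therefore suffices to show that w.h.p. another member has strictly larger likelihood than the true one.

*Case 1: all classes except $\mathbb D(D)$.* Take a fixed base graph and add a uniformly random $n$-subset of a set $\mathcal S$ of ordered pairs, as follows.

| Class | Base graph | $\mathcal S$ | $n$ |
|---|---|---|---|
| $\mathbb D(s)$, $s<D$ | empty | pairs $i<j$ | $s$ |
| $\mathbb G(s)$ | empty | pairs $i\ne j$ | $s$ |
| $\mathbb F(f)$ | pairs $i<j$ | pairs $i>j$ | $f$ |

The first family has a known topological order. With $n'=|\mathcal S|-n$, each row satisfies

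$$\sqrt{2\log n}+\sqrt{2\log n'}=\mu_{\mathcal C}+O(1).$$

Two distinct random elements of $\mathcal S$ share a column with probability at most $(d-2)/(D-1)\le2/d$. By Markov's inequality, w.h.p. both the selected and the unselected pairs satisfy the column condition of Lemma B.7.

Apply that lemma with $\delta=\epsilon/4$, first to the matrices $-e_ie_j^\top$ of the selected pairs, and then to the matrices $e_ie_j^\top$ of the unselected pairs. W.h.p. there are $V'$ of the first kind and $V''$ of the second with

$$U_W(V'+V'')\ge\mu+\epsilon\ell/2-O(1).$$

Exchanging these two pairs gives another member of the family. By (B.6), its log-likelihood ratio is

$$\log L_W(\mu V'+\mu V'')\ge\mu\epsilon\ell/2-o(\ell^2)>0.$$

*Case 2: complete DAGs.* Here $\mu=(2-\epsilon)\ell-o(1)$. Start from the order $1,\dots,d$, and swap each of the $n=\lfloor d/2\rfloor$ pairs $\{2a-1,2a\}$ independently with probability $1/2$.

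If $(i,j)$ is the true edge in the $a$th pair, put $V_a=(e_je_i^\top-e_ie_j^\top)/\sqrt2$. These matrices share no column. By Lemma B.7 with $\delta=\epsilon/4$, w.h.p. some $a$ satisfies $\sqrt2\,U_W(V_a)\ge(2-\epsilon/2)\ell$. Reversing that edge gives another member of the family, with

$$\log L_W(\sqrt2\,\mu V_a)\ge\mu(2-\epsilon/2)\ell-\mu^2-o(\ell^2)>0.\qquad∎$$

**Proof of Corollary 1.** In all three classes, $\mu_{\mathcal C}\ge2\ell-o(1)$. Hence $T^*(\mathcal C)\gg d^2\log^2d$.

For (i), Lemma 1(iii) gives R3, R4 and $\theta_{\min}\ge(1-o(1))\sqrt{1+\delta}\,\mu_{\mathcal C}\ge\mu_{\mathcal C}+\delta\ell/2$. We have $k(\mathcal E)=D-s$ on $\mathbb D(s)$, $k(\mathcal E)\le2D$ on $\mathbb G(s)$, and $k(\mathcal E)\le f$ on $\mathbb F(f)$. So every member satisfies $\mu(|\mathcal E|,k(\mathcal E))\le\mu_{\mathcal C}+o(1)$. Theorem 1 applies to every sequence of such networks, which gives the uniform statement.

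For (ii), the networks of Theorem 3 belong to the class, and $\beta\sqrt{TJ}\le\sqrt{1-\delta}\,\mu_{\mathcal C}\le\mu_{\mathcal C}-\delta\ell/2$.

For (iii), if $\gamma<2$ then $s\sim D$, and the two thresholds are asymptotic to $4\ell$ and $(2+\sqrt{2\gamma})\ell$. If $\gamma=2$, they differ by $o(\ell)$, so their ratio tends to 1. ∎
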